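\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{proposition}{Proposition}
\newcommand{\si}{\boldsymbol{s_i}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Pois}{\mathrm{Pois}}

\begin{document}
\begin{frontmatter}

\title{HOW LONG A LATENT PROCESS CAN IMITATE A SPATIALLY CORRELATED SELF-EXCITING MODEL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The spatially correlated self-exciting (SCSE) model of Clark and Dixon was proposed as an alternative to models in which counts are independent Poisson variables given a latent process. We determine, in two limiting regimes, how much data is needed to tell it from all such models. Let $\sigma^2>0$ be the fixed variance of its space-time noise. As the excitation $\eta$ tends to zero with a fixed positive decay parameter, the number of counts needed is $\exp\{(1+o(1))\log^2(1/\eta)/(2\sigma^2)\}$. Without the decay term the exponent is four times larger. For fixed subcritical excitation and a growing baseline rate $m$, the number is $\exp\{(1+o(1))\log^2m/(10\sigma^2)\}$. We assume that the spatial effects vary by $o(\log(1/\eta))$ and $o(\log m)$ respectively. Below these thresholds we construct a latent process, with no feedback from the counts, that reproduces the law of the data up to a vanishing total variation error. Above them, one test that uses no model parameters rejects the whole latent class.
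\end{abstract}

\end{frontmatter}

\section{Introduction}

Counts of crime, violence or disease on a space-time lattice usually cluster, and there are two standard explanations. An event may raise the risk of later events, or the risk may follow an unobserved process that the events only reveal. The distinction matters for policy, since only in the first case does preventing one event prevent others. In this paper we ask how many counts are needed before the first explanation can be separated from every version of the second.

In the time series literature, feedback is commonly described by the INGARCH model \cite{ferland,fokianos}. Clark and Dixon \cite{clark} placed a spatially correlated log-normal term inside the INGARCH recursion and called the result the SCSE model. They derived its second order properties and used them to compare it with a latent Gaussian model for burglaries in Chicago. They also warned that a misspecified error structure can be mistaken for self-excitation, and they closed by asking how data from self-exciting and latent models differ. Clark and Watts \cite{watts} took up that comparison for point processes.

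The difficulty of separating true from apparent contagion is classical \cite{feller}. Hawkes \cite{hawkes} gave a self-exciting process and a Cox process with the same second order properties. Jung and Lee \cite{jung} give multivariate examples and use third cumulants for identification in parametric families. The closest work to ours is that of Petrillo \cite{petrillo}, in continuous time. He proves that a stationary linear Hawkes process with a continuous non-zero kernel is a Cox process exactly when the kernel is exponential, and he constructs a pointwise consistent test of the whole Cox class. He also bounds the power of any test against nearly exponential kernels, by comparison with the exactly Cox exponential case. That bound is polynomial in the distance between the kernels, and he notes that it does not give a matching rate.

For the SCSE model there is no exactly latent self-exciting case to compare with: we show that with $\eta>0$ and non-degenerate noise it is never a latent process model. Nevertheless, when excitation is weak or counts are high, we construct latent processes that imitate it for longer than any power of $1/\eta$ or of the mean count, respectively. We then show that the construction is optimal, including the constant in the exponent. In these two regimes, and under a condition on the range of the spatial effects, this settles how far the model assessment of \cite{clark} can be strengthened against arbitrary latent processes. We know of no earlier matching bounds for testing a self-exciting model against that class.

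\section{General Model}\label{sec:model}

Counts $Y(\si,t)$ are observed at sites $\boldsymbol{s_1},\dots,\boldsymbol{s_n}$ in periods $t=1,\dots,T$. In the SCSE model the counts in period $t$ are independent given the past and the current intensities, and
\begin{align}
&Y(\si,t)\sim\Pois(\lambda(\si,t)),\label{eq:scse}\\
&\lambda(\si,t)=\exp\{X(\si)+\epsilon(\si,t)\}+\kappa\lambda(\si,t-1)+\eta Y(\si,t-1).\nonumber
\end{align}
The $\epsilon(\si,t)$ are independent $N(0,\sigma^2)$ variables, independent of the spatial field $\boldsymbol X$. Throughout, $\sigma>0$ is fixed (it is $\sigma_\epsilon$ in \cite{clark}), and
\[
\eta>0,\qquad\kappa\ge0,\qquad\phi:=\eta+\kappa<1.
\]
Given $\boldsymbol X$ the sites are independent. At one site we write
\begin{equation}
Y_t\sim\Pois(\lambda_t),\qquad\lambda_t=W_t+\kappa\lambda_{t-1}+\eta Y_{t-1},\label{eq:site}
\end{equation}
where the innovations $W_t$ are i.i.d.\ log-normal with median $m=e^{X(\si)}$.

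Model \eqref{eq:site} has the usual branching description \cite{oakes,kirchner}. The innovation $W_t$ creates $N_t\sim\Pois(W_t/(1-\kappa))$ events, each placed independently in period $t+j$, $j\ge0$, with probability $(1-\kappa)\kappa^j$. Every event has $\Pois(\eta\kappa^{j-1})$ children $j\ge1$ periods later. Using the innovations with $t\ge1$ gives the model \emph{started from rest}, with $\lambda_0=Y_0=0$. Using all $t\in\mathbb Z$ gives the \emph{stationary} model. Propositions~\ref{prop:lower} and \ref{prop:test} hold for both.

\subsection{Latent Process Models}

Write $p_y(x)=e^{-x}x^y/y!$. A \emph{latent process model} is a law of the form
\[
Q(\boldsymbol y)=E\prod_{i,t}p_{y(\si,t)}(\Lambda(\si,t)),
\]
where $\Lambda$ is any non-negative random array. The class contains the Poisson log-Gaussian models, among them the CAR ANOVA model fitted in \cite{clark}, and it contains \eqref{eq:scse} with $\eta=0$.

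Inside the SCSE family, second order properties do identify $\eta$. Given $\boldsymbol X$, the stationary autocovariances $c_h$ satisfy $c_1=\phi c_0-\kappa EY_t$, as in \cite{clark}, and $c_2=\phi c_1$. Our question is what remains when the latent competitor is unrestricted.

\subsection{Weak Excitation and High Counts}

We consider sequences of models along which $n$, $T$ and the law of $\boldsymbol X$ may vary. Each regime has a scale $L\to\infty$ and a threshold $\Gamma$.

\medskip\noindent\textbf{(A) Weak excitation.} Here $\kappa\in[0,1)$ is fixed, $\eta\to0$, and
\[
L=\log\frac1{\eta\phi},\qquad\max_i|X(\si)|=o_P(L),\qquad\Gamma=\frac{L^2}{2\sigma^2}.
\]
Thus $L\sim\log(1/\eta)$ if $\kappa>0$, and $L=2\log(1/\eta)$ if $\kappa=0$.

\medskip\noindent\textbf{(B) High counts.} Here $\eta$ and $\kappa$ are fixed, $L$ is the log baseline rate, and
\[
\max_i|X(\si)-L|=o_P(L),\qquad\Gamma=\frac{L^2}{10\sigma^2}.
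\]

The spatial correlation is unrestricted. A Gaussian field, such as the CAR field of \cite{clark}, satisfies these conditions if its marginal variances are bounded, its means are $O(1)$ in (A) or $L+O(1)$ in (B), and $\log n=o(L^2)$. A field that stays within a bounded distance of $0$ or $L$ satisfies them for every $n$.

\section{Latent Approximation of the SCSE Model}

Let $P$ be the law of the $nT$ counts under \eqref{eq:scse}, and let $\TV(P,Q)=\sup_A|P(A)-Q(A)|$. Our main result is the following lower bound.

\begin{proposition}\label{prop:lower}
Fix $\varepsilon\in(0,1)$. In regime (A) or (B), if $\log(nT)\le(1-\varepsilon)\Gamma$, there are latent process models $Q$ with $\TV(P,Q)\to0$. Hence any test that has level $\gamma$ under all latent process models has power at most $\gamma+o(1)$, even if it is designed with knowledge of the SCSE parameters.
\end{proposition}

The proof is in \ref{app:lower}. It rests on a construction for a single site that does not require log-normal innovations.

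\subsection{Removing the Feedback}

Let $S_t=\sum_{i=1}^t\phi^{t-i}W_i$. This is the autoregression with the same innovations and persistence as \eqref{eq:site} but no feedback.

\begin{proposition}\label{prop:remove}
There are absolute constants $C_0,H_0$ for which the following holds. Let $K\ge2$ be an integer, $H\ge\max(K,H_0)$ and $0<a<b$. Let $f\in C^\infty(\mathbb R)$ be a probability density, positive exactly on $(0,\infty)$, with
\begin{equation}
|f^{(j)}(w)|\le(H/w)^jf(w)\qquad(a\le w\le b,\ j\le4K).\label{eq:smooth}
\end{equation}
Let $P_T$ be the law of $Y_1,\dots,Y_T$ in \eqref{eq:site}, started from rest, with innovation density $f$. Then there is a positive process $(\Lambda_t)_{t\ge1}$, with $\Lambda_0=0$, such that:
\begin{enumerate}
\item[(i)] given its past, $\Lambda_t$ has density $f(x-\phi\Lambda_{t-1})$ times a factor in $[1-C_0/H,\,1+C_0/H]$;
\item[(ii)] for every $T$, the latent process model $Q_T$ driven by $\Lambda_1,\dots,\Lambda_T$ satisfies
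\[
\TV(P_T,Q_T)\le\Pr(G_T^c)+2Te^{-K}.
\]
\end{enumerate}
Here $G_T$ is the event that $12a\le W_t\le b/12$ for all $t\le T$ and
\begin{equation}
\max\left(\frac{\eta\phi S_t}{W_{t+1}^2},\ \frac{\eta S_t}{W_tW_{t+1}}\right)\le\frac1{12H^8}\qquad\text{for all }t<T.\label{eq:good}
\end{equation}
\end{proposition}

By (i), the imitating process is a small perturbation of a first order autoregression. The proof, in \ref{app:remove}, expands the feedback to order $K$ and moves it from the counts to the intensities by integration by parts. This gives a signed mixing density, as in the Poisson representation of \cite{gardiner}. The main difficulty is to make that density positive for all $T$. We switch the feedback off smoothly where \eqref{eq:good} is about to fail, and then use an induction on ratios of the kind familiar from lattice gases \cite{scott}.

\subsection{Origin of the Two Thresholds}

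Informally, the first ratio in \eqref{eq:good} says that the imitation lasts until a large innovation is followed by a small one, with $\eta\phi W_t\approx W_{t+1}^2$. In regime (B) this means $\epsilon_t-2\epsilon_{t+1}\approx L$. The left side has variance $5\sigma^2$, which gives $\Gamma=L^2/(10\sigma^2)$.

In regime (A) the same calculation is off by a factor of five. The counts cannot resolve innovations much smaller than one, so the lower tail of $W_t$ can be removed by moment matching, a device used for Poisson mixtures in \cite{wu}. Only $\epsilon_t\approx L$ then ends the imitation, which gives $\Gamma=L^2/(2\sigma^2)$.

\section{Model Assessment}\label{sec:test}

We now show that Proposition~\ref{prop:lower} cannot be improved. Inequalities between neighbouring probabilities of a Poisson mixture are known from photon counting \cite{klyshko}. Turning a squared polynomial into a bounded score, and mixing products of such scores, is the method of \cite[Section~5]{petrillo}. What we add is a choice of scores that attains the threshold, together with the analysis of their power.

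Let $\iota=(k,l,c,d)$ range over integers $k\ge1$, $0\le l\le k$, $|d|\le k$, and $c\in\{0,1/k,\dots,1\}$. Define the score $\Phi_\iota$ by
\begin{equation}
\sum_{y,y'}\Phi_\iota(y,y')p_y(x)p_{y'}(x')=p_k(x)p_l(x')(x'-cx-d)^2.\label{eq:score}
\end{equation}
Explicitly, for $i,j\ge0$ with $i+j\le2$, the value $\Phi_\iota(k+i,l+j)$ is $(k+i)!(l+j)!/(k!\,l!)$ times the coefficient of $x^ix'^j$ in the square. The score is zero outside these six cells, and $|\Phi_\iota|\le8k^2$.

Cut the series at each site into $\lfloor T/3\rfloor$ consecutive triples, and list them site by site as $(Y_j^0,Y_j^1,Y_j^2)$. With $\omega_k=k^{-5}/20$, put
\begin{equation}
\mathcal E_N=\sum_\iota\omega_k\prod_{j\le N}\left\{1-\omega_k\mathbf 1(Y_j^0\le k/4)\,\Phi_\iota(Y_j^1,Y_j^2)\right\}.\label{eq:test}
\end{equation}
For $\gamma\in(0,1)$, the test rejects if $\mathcal E_N\ge1/\gamma$ for some $N\le n\lfloor T/3\rfloor$.

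\begin{proposition}\label{prop:test}
This test has the following properties.
\begin{enumerate}
\item[(i)] It has level $\gamma$ under every latent process model, for all $n$ and $T$.
\item[(ii)] Fix $\varepsilon>0$. In regime (A) or (B), its power tends to one if $T\ge3$ and $\log(nT)\ge(1+\varepsilon)\Gamma$.
\item[(iii)] For any fixed model \eqref{eq:scse} with $\eta,\sigma>0$ and $\phi<1$, its power tends to one as $T\to\infty$. In particular, that model is not a latent process model for large $T$.
\end{enumerate}
\end{proposition}

The proof is in \ref{app:test}.

\section{Discussion}

Clark and Dixon \cite{clark} found in an example that the error structure can inflate estimated self-excitation. Proposition~\ref{prop:lower} shows how far this can go. In regime (B) any fixed $\eta<1-\kappa$ can be imitated. Below the threshold, every estimate and every posterior predictive check has asymptotically the same law under the SCSE model as under a model with no feedback. This applies to diagnostics of any order. If $\epsilon(\si,t)$ in \eqref{eq:scse} is allowed an arbitrary joint law, then $Q$ is a member of the enlarged family with $\eta=\kappa=0$. A $1-\gamma$ confidence set for $\eta$ that is valid over this family must therefore contain zero with $P$-probability at least $1-\gamma-o(1)$.

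The results have limitations. They are asymptotic, and the constants in Proposition~\ref{prop:remove} are large, so we draw no numerical conclusion about the Chicago data. The imitating process is not claimed to be log-Gaussian, and a particular parametric competitor may be rejected much sooner. We also do not treat Gaussian spatial fields on lattices so large that $\log n$ is of order $L^2$.

\section{Conclusion}

In the two regimes considered, separating the SCSE model from all latent process models takes $\exp\{(1+o(1))\Gamma\}$ counts. The evidence comes from rare, very large innovations and the periods that follow them. With fewer counts, a finding of self-excitation has to rely on restrictions on the latent process, such as the temporal independence of the noise in \eqref{eq:scse}.

\begin{thebibliography}{99}
\bibitem{clark} Clark, N.J., Dixon, P.M., 2018. A class of spatially correlated self-exciting statistical models. arXiv:1805.08323.
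\bibitem{watts} Clark, N.J., Watts, K., 2021. Identification of latent structure in spatio-temporal models of violence. Proceedings of the 2021 Winter Simulation Conference.
\bibitem{feller} Feller, W., 1943. On a general class of ``contagious'' distributions. Annals of Mathematical Statistics 14, 389--400.
\bibitem{ferland} Ferland, R., Latour, A., Oraichi, D., 2006. Integer-valued GARCH process. Journal of Time Series Analysis 27, 923--942.
\bibitem{fokianos} Fokianos, K., Rahbek, A., Tj{\o}stheim, D., 2009. Poisson autoregression. Journal of the American Statistical Association 104, 1430--1439.
\bibitem{gardiner} Gardiner, C.W., Chaturvedi, S., 1977. The Poisson representation. I. A new technique for chemical master equations. Journal of Statistical Physics 17, 429--468.
\bibitem{hawkes} Hawkes, A.G., 1971. Spectra of some self-exciting and mutually exciting point processes. Biometrika 58, 83--90.
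\bibitem{oakes} Hawkes, A.G., Oakes, D., 1974. A cluster process representation of a self-exciting process. Journal of Applied Probability 11, 493--503.
\bibitem{jung} Jung, J., Lee, K., 2026. Common signals, spurious cross-excitation, and identification in multivariate Hawkes processes. arXiv:2610.19428.
\bibitem{kirchner} Kirchner, M., 2015. Hawkes and INAR($\infty$) processes. arXiv:1509.02007.
\bibitem{klyshko} Klyshko, D.N., 1996. Observable signs of nonclassical light. Physics Letters A 213, 7--15.
\bibitem{petrillo} Petrillo, G., 2026. When is a Hawkes process a Cox process? arXiv:2612.26908.
\bibitem{scott} Scott, A.D., Sokal, A.D., 2005. The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma. Journal of Statistical Physics 118, 1151--1261.
\bibitem{wu} Wu, Y., Yang, P., 2016. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Transactions on Information Theory 62, 3702--3720.
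\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{prop:remove}}\label{app:remove}

Put $\rho=H^{-8}$ and $\tau=1/(600H)$. We take $H_0$ large enough for the numerical inequalities below. If $\xi$ is a centred $\Pois(x)$ variable, then $e^\theta-1-\theta\le\theta^2$ for $|\theta|\le1$ gives
\begin{equation}
E\exp(|\xi|/\sqrt{x\vee1})\le2e.\label{eq:pois}
\end{equation}

\subsection{A Smooth Switch}

Let $U$ be the sum of $5K$ independent uniform variables on $[0,1/(10K)]$ and one more independent variable with a smooth density supported in $[0,1/2]$. Then $\psi(v)=\Pr(U\le-v)$ is smooth and non-increasing, equals $1$ for $v\le-1$, and equals $0$ for $v\ge0$. Placing each derivative on a different uniform density gives
\begin{equation}
|\psi^{(j)}|\le(20K)^j\qquad(j\le5K).\label{eq:psi}
\end{equation}
For $u,x,w>0$, let $\chi(u,x,w)$ be the product of $\psi(\log r)$ over the six ratios
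\[
r=\frac au,\quad\frac ub,\quad\frac aw,\quad\frac wb,\quad\frac{\eta\phi x}{\rho w^2},\quad\frac{\eta x}{\rho uw}.
\]
Set $\chi=0$ if $u\le0$ or $w\le0$. Define the smooth functions
\[
g(u,x,w)=\chi(u,x,w)f(w),\qquad g_0=f(w),\qquad g_j=(-\eta)^j\partial_w^jg\quad(j\ge1).
\]
We need these functions and their derivatives only at triples with $x>0$ and $u\le x$. Call such a triple \emph{regular} if $u,w>0$ and all six ratios are at most one. Near any other such triple $g$ vanishes. At a regular triple, $\eta\le\phi$ gives $\eta^2x/w^2\le\rho$, and $u\le x$ gives $\eta/w\le\rho$. Hence
\begin{equation}
\eta\sqrt{x\vee1}/w\le H^{-4}.\label{eq:small}
\end{equation}

To bound derivatives at a regular triple, replace $f$ and each of the six copies of $\psi$ by its Taylor polynomial of degree $4K$ about the point where it is evaluated. The resulting functions $\hat f,\hat g$ have the same derivatives as $f,g$ at the triple up to total order $4K$. They are holomorphic when each argument moves by a complex relative amount of modulus at most $5\tau$. Each $\log r$ then moves by at most $30\tau\le1/(20K)$. On this polydisc, \eqref{eq:smooth} and \eqref{eq:psi} give
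\begin{equation}
|\hat f|\le ef(w),\qquad|\hat g|\le e^7f(w),\label{eq:hat}
\end{equation}
where $w$ is the value at the centre. By Cauchy's inequality,
\begin{equation}
|g_j(u,x,w)|\le e^7j!\,\{\eta/(\tau w)\}^jf(w)\qquad(j\le K).\label{eq:gj}
\end{equation}

\subsection{Switching Off the Feedback}

Write $\xi_t=Y_t-\lambda_t$ and $w_t=\lambda_t-\phi\lambda_{t-1}$. Model \eqref{eq:site} says that $w_1=W_1$ and $w_{t+1}=W_{t+1}+\eta\xi_t$. Define a \emph{switched} model in which the term $\eta\xi_t$ is included with probability $\chi(w_t,\lambda_t,W_{t+1})$ and is otherwise omitted. Its intensities are positive. The two models can be coupled to agree for as long as $\chi=1$.

By \eqref{eq:pois}, outside an event of probability at most $Te^{-K}$ the original model has $|\xi_t|\le2K\sqrt{\lambda_t\vee1}$ for all $t\le T$. Suppose that this and $G_T$ hold. If $t<T$ and $W_i/2\le w_i\le2W_i$ for all $i\le t$, then $\lambda_t\le2S_t$. All six ratios at $(w_t,\lambda_t,W_{t+1})$ are then at most $1/3<1/e$, so $\chi=1$. By \eqref{eq:small},
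\[
\eta|\xi_t|\le2KH^{-4}W_{t+1}\le W_{t+1}/2,
\]
which continues the induction. The two laws of the counts are therefore within $\Pr(G_T^c)+Te^{-K}$ in total variation.

\subsection{Expanding the Feedback}

Given a past with $w_t=u$ and $\lambda_t=x$, the switched model draws $(Y_t,w_{t+1})=(y,w)$ from the density
\[
p_y(x)\{f(w)-g(u,x,w)+g(u,x,w-\eta(y-x))\}.
\]
Replace it by the signed density
\begin{equation}
p_y(x)\sum_{j<K}\frac{(y-x)^j}{j!}g_j(u,x,w).\label{eq:signed}
\end{equation}
This is supported on $w>0$, and its integral in $w$ is $p_y(x)$. By Taylor's formula and \eqref{eq:pois}, \eqref{eq:small}, \eqref{eq:gj}, the $L^1$ distance between the two densities is at most
\[
\frac{E|\xi|^K}{K!}\int|g_K|\,dw\le2e^8\left(\frac K{\tau H^4}\right)^K\le e^{-K},
\]
uniformly in the past. Let $\tilde P_T$ be the signed law of the counts when \eqref{eq:signed} is used for every $t<T$. These laws have total mass one and are consistent in $T$. Replacing the kernels one at a time shows that $\tilde P_T$ is within $(1+e^{-K})^T-1$ of the switched law in $\ell^1$. This is at most $2Te^{-K}$ when $Te^{-K}\le1$, and otherwise (ii) is trivial. It remains to show that $\tilde P_T$ is a latent process model satisfying (i).

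\subsection{Integration by Parts}

Let $x_t$ denote the value of $\lambda_t$, with $x_0=0$ and $w_t=x_t-\phi x_{t-1}$. For $\boldsymbol j\in\{0,\dots,K-1\}^T$ with $j_T=0$, put
\[
F_{\boldsymbol j}(x)=f(w_1)\prod_{t<T}g_{j_t}(w_t,x_t,w_{t+1}).
\]
Then
\[
\tilde P_T(y)=\sum_{\boldsymbol j}\int_{(0,\infty)^T}F_{\boldsymbol j}(x)\prod_{t\le T}\frac{(y_t-x_t)^{j_t}}{j_t!}p_{y_t}(x_t)\,dx.
\]
For smooth $F$ with compact support in $(0,\infty)$, the substitution $x\mapsto xe^{-\theta}$ gives
\[
\int e^{\theta(y-x)}p_y(x)F(x)\,dx=\int p_y(x)B(\theta,x)F(xe^{-\theta})\,dx,
\]
where $B(\theta,x)=\exp\{-\theta+x(1-e^{-\theta}-\theta e^{-\theta})\}$. Let $D_jF(x)$ be the Taylor coefficient of $\theta^j$ in $B(\theta,x)F(xe^{-\theta})$. Then $D_j$ is a differential operator that does not depend on $y$, and
\[
\int\frac{(y-x)^j}{j!}p_y(x)F(x)\,dx=\int p_y(x)D_jF(x)\,dx.
\]
When the other variables are fixed, $F_{\boldsymbol j}$ is smooth and compactly supported in the variables $x_t$ with $j_t\ge1$, because regularity forces $a\le x_t\le\rho b^2/(\eta\phi)$. Applying the identity in those variables yields
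\begin{equation}
\tilde P_T(y)=\int q_T(x)\prod_{t\le T}p_{y_t}(x_t)\,dx,\qquad q_T=\sum_{\boldsymbol j}\Big(\prod_tD_{j_t}^{(t)}\Big)F_{\boldsymbol j},\label{eq:q}
\end{equation}
where $D^{(t)}$ acts on $x_t$. The estimates below bound each term of $q_T$ by a constant times $\prod_tf(w_t)$, so each is integrable.

\subsection{Positivity}

If some $w_t\le0$, every term of $q_T$ vanishes. Assume that all $w_t>0$. Split $\{t:j_t\ge1\}$ into maximal runs of consecutive integers. For a run $J=\{t_1,\dots,t_2\}$, the variables $x_t$, $t\in J$, enter $F_{\boldsymbol j}$ only through the block
\[
f(w_{t_1})\prod_{t\in J}g_{j_t}(w_t,x_t,w_{t+1}).
\]
Blocks of different runs share no factor. Apply $\prod_{t\in J}D^{(t)}_{j_t}$ to the block, sum over $1\le j_t<K$, and divide by $\prod_{t=t_1}^{t_2+1}f(w_t)$. Call the result $\zeta_J(x)$. Then
\begin{equation}
q_T=Z_T\prod_{t\le T}f(w_t),\qquad Z_T=\sum_{\mathcal J}\prod_{J\in\mathcal J}\zeta_J,\label{eq:Z}
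\end{equation}
where $\mathcal J$ ranges over families of disjoint, non-adjacent intervals in $\{1,\dots,T-1\}$, including the empty family.

We claim that, for an absolute constant $C$,
\begin{equation}
|\zeta_J(x)|\le(C/H)^{|J|}.\label{eq:zeta}
\end{equation}
We may assume that $(w_t,x_t,w_{t+1})$ is regular for all $t\in J$, since otherwise $\zeta_J=0$. Introduce variables $\theta_t,z_t$ for $t\in J$, and set $\theta_t=0$ off $J$. Put $x_t'=x_te^{-\theta_t}$ and $w_t'=x_t'-\phi x_{t-1}'$. The differentiated block equals $\prod_{t\in J}(-\eta)^{j_t}j_t!$ times the Taylor coefficient of $\prod_{t\in J}\theta_t^{j_t}z_t^{j_t}$ in
\begin{equation}
f(w'_{t_1})\prod_{t\in J}B(\theta_t,x_t)\,g(w_t',x_t',w_{t+1}'+z_t).\label{eq:gen}
\end{equation}
Each factor depends on at most four of the new variables, so it is differentiated at most $4K$ times. We may therefore replace $f,g$ by the corresponding $\hat f,\hat g$. Consider the polydisc
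\[
|z_t|\le\tau w_{t+1},\qquad|\theta_t|\le\tau R_t,\qquad R_t=\min\left(\frac{w_t}{x_t},\ \frac{w_{t+1}}{\phi x_t},\ \frac1{\sqrt{x_t}}\right)\le1.
\]
On it $|x_t'-x_t|\le2\tau R_tx_t$ for $t\in J$, and hence $|w_t'-w_t|\le4\tau w_t$ for all $t$. So \eqref{eq:hat} applies. Also $|1-e^{-\theta}-\theta e^{-\theta}|\le|\theta|^2$ for $|\theta|\le1$, which gives $|B(\theta_t,x_t)|\le e$. The modified function \eqref{eq:gen} is thus bounded by $e^{9|J|}\prod_{t=t_1}^{t_2+1}f(w_t)$. By regularity and \eqref{eq:small},
\[
\frac\eta{R_tw_{t+1}}=\max\left(\frac{\eta x_t}{w_tw_{t+1}},\ \frac{\eta\phi x_t}{w_{t+1}^2},\ \frac{\eta\sqrt{x_t}}{w_{t+1}}\right)\le H^{-4}.
\]
Cauchy's inequality and $j!\le K^j$ now give
\[
|\zeta_J|\le\Big\{e^9\sum_{j\ge1}\big(K\tau^{-2}H^{-4}\big)^j\Big\}^{|J|}.
\]
Since $K\tau^{-2}H^{-4}\le600^2/H$, this proves \eqref{eq:zeta}.

Sorting \eqref{eq:Z} by the interval that contains $T-1$ gives $Z_0=Z_1=1$ and
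\[
Z_T=Z_{T-1}+\sum_{i=1}^{T-1}\zeta_{\{T-i,\dots,T-1\}}Z_{T-i-1}.
\]
Suppose that $Z_t\ge Z_{t-1}/2>0$ for $1\le t<T$. Then for $H\ge8C$,
\begin{equation}
\left|\frac{Z_T}{Z_{T-1}}-1\right|\le\sum_{i\ge1}(2C/H)^i\le\frac{4C}H\le\frac12.\label{eq:ratio}
\end{equation}
By induction $q_T\ge0$ for every $T$. Summing \eqref{eq:q} over $y$ shows that $q_T$ is a probability density. The generating function of a Poisson mixture determines the Laplace transform of its mixing law, so the $q_T$ are consistent because the $\tilde P_T$ are. They define the process $\Lambda$, with $Q_T=\tilde P_T$. Its transition density is $f(w_T)Z_T/Z_{T-1}$, and \eqref{eq:ratio} gives (i). \qed

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}

Choose $\delta_L\to0$, with $\delta_L\ge L^{-1/2}$, such that with probability tending to one all $X(\si)$ are within $\delta_LL$ of $0$ in (A), or of $L$ in (B). We condition on such an $\boldsymbol X$. All estimates here and in \ref{app:test} are uniform over these values and hold for large $L$.

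It suffices to approximate each site within $Te^{-(1-\varepsilon/2)\Gamma}$. The product of these approximations, mixed over $\boldsymbol X$ and defined arbitrarily for the exceptional $\boldsymbol X$, is a latent process model within $nTe^{-(1-\varepsilon/2)\Gamma}+o(1)=o(1)$ of $P$.

Take $K=\lceil L^3\rceil$ and $H=L^7$. In the branching description, $W_t$ leads to $\phi^jEW_t$ events on average in period $t+j$. Deleting the innovations with $t\le-K$ from the stationary model therefore changes the observed counts with probability at most $EW_1\,\phi^K/(1-\phi)^2\le e^{-L^{5/2}}$. The remaining model starts from rest and runs for $T+K$ periods. Since $K=e^{o(\Gamma)}$, it is enough to bound the error by $Te^{-(1-\varepsilon/3)\Gamma}$ for the start from rest.

Let $f$ be the log-normal density of $W_t$. Its explicit form shows that if $|\log(w/m)|\le2L^2$ and $z$ is complex with $|z|\le1/(2K)$, then
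\begin{equation}
|f(w(1+z))|\le2f(w).\label{eq:logn}
\end{equation}
Cauchy's inequality gives $|f^{(j)}(w)|\le(16K^2/w)^jf(w)$ for these $w$ and $j\le4K$.

\subsection{High Counts}

Apply Proposition~\ref{prop:remove} with $[a,b]=[me^{-L^2},me^{L^2}]$. Each $W_t$ leaves $[12a,b/12]$ with probability at most $e^{-L^3}$. Each ratio in \eqref{eq:good} is at most $m^{-1}\sum_{i\le t}\phi^{t-i}e^{A_i}$, where $A_i$ is $\epsilon_i-2\epsilon_{t+1}$ or $\epsilon_i-\epsilon_t-\epsilon_{t+1}$. These variables are centred Gaussian with variance at most $5\sigma^2$. For $p=L/(5\sigma^2)$, Minkowski's inequality bounds the $p$-norm of the ratio by
\[
m^{-1}(1-\phi)^{-1}e^{5\sigma^2p/2}=e^{-L/2+o(L)}.
\]
By Markov's inequality, the ratio exceeds $1/(12H^8)$ with probability at most $e^{-p(L/2+o(L))}=e^{-(1+o(1))\Gamma}$. Hence $\Pr(G_T^c)\le Te^{-(1+o(1))\Gamma}$, as required.

\subsection{Weak Excitation}

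Fix $\delta\in(0,1/7)$, and put $h=e^{-\delta L}$ and $M=\lceil L^{3/2}\rceil$. We first remove the lower tail of $f$. Let
\[
f_1(w)=\frac{f(w)}{1+(h^2/w)^K}\qquad(w>0),
\]
with $f_1=0$ elsewhere. For $|z|\le1/(2K)$ we have $\operatorname{Re}(1+z)^{-K}\ge e^{-1}\cos1>1/6$. So $f_1$ satisfies \eqref{eq:logn} with $12$ in place of $2$, and $|f_1^{(j)}(w)|\le(96K^2/w)^jf_1(w)$ in the same range.

Let $\mu$ be the measure $(f-f_1)\,dw$ restricted to $(0,h]$, and let $\mu_0$ be its mass. The mass of $f-f_1$ beyond $h$ is at most $h^K$. Since $\log m=o(L)$,
\begin{align}
\mu_0\le\Pr(W_1\le2h^2)+2^{-K}&=e^{-(2+o(1))\delta^2L^2/\sigma^2},\nonumber\\
\min_{[h,2h]}hf_1&=e^{-(1/2+o(1))\delta^2L^2/\sigma^2}.\label{eq:gap}
\end{align}

We restore the first $M$ moments of $\mu$ on $[h,2h]$. With $\psi$ as in \eqref{eq:psi}, $\beta(v)=-\psi'(v-2)$ is a probability density on $[1,2]$. Define $c_j$ and $f_2$ by
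\[
\frac{\int e^{zw/h}\mu(dw)}{\int e^{zv}\beta(v)\,dv}=\sum_{j\ge0}c_jz^j,\qquad f_2(w)=\frac1h\sum_{j<M}(-1)^jc_j\beta^{(j)}(w/h).
\]
Integration by parts gives $\int e^{zw/h}f_2\,dw=\int e^{zw/h}\,d\mu+O(z^M)$. Thus $f_2\,dw$ and $\mu$ have the same moments of orders $0,\dots,M-1$. For $|z|\le1/2$ the denominator has real part at least $1/6$, so $|c_j|\le12\cdot2^j\mu_0$. Since $(40K)^M=e^{o(L^2)}$, \eqref{eq:psi} and \eqref{eq:gap} give
\[
|f_2^{(i)}(w)|\le o(1)\,(40K/w)^if_1(w),
\]
uniformly in $w>0$ and $0\le i\le4K$. The integral of $f_1+f_2$ lies in $[1-h^K,1]$. Normalizing gives a smooth probability density $\tilde f=(1+o(1))f_1$ that satisfies \eqref{eq:smooth} on $[a,b]=[h^3,e^{L^2}]$.

Replacing $f$ by $\tilde f$ barely changes the counts. In the branching description they depend on the innovations only through the independent variables $N_t$. Up to a measure of norm at most $2h^K$, the difference $(\tilde f-f)\,dw$ equals $f_2\,dw-\mu$. This last measure is supported in $[0,2h]$, has norm at most one, and annihilates polynomials of degree below $M$. From $p_y'=p_{y-1}-p_y$ we get $\sum_y|p_y^{(M)}|\le2^M$ on $[0,\infty)$. By Taylor's formula, the two laws of $N_t$ differ in $\ell^1$ by at most
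\[
\{4h/(1-\kappa)\}^M+2h^K\le e^{-\delta L^{5/2}/2}.
\]
The two laws of the counts differ by at most $T$ times this amount.

Now apply Proposition~\ref{prop:remove} to $\tilde f$. Suppose that all innovations lie in $[12h^3,e^{(1-7\delta)L}]$. Since $\eta\phi=e^{-L}$ and $\eta\le e^{-L/2}$,
\begin{align*}
\frac{\eta\phi S_t}{W_{t+1}^2}&\le\frac{e^{-\delta L}}{1-\phi},\\
\frac{\eta S_t}{W_tW_{t+1}}=\frac\eta{W_{t+1}}+\frac{\eta\phi S_{t-1}}{W_tW_{t+1}}&\le e^{-(1/2-3\delta)L}+\frac{e^{-\delta L}}{1-\phi}.
\end{align*}
So $G_T$ holds. Under $\tilde f$, an innovation falls below this interval with probability at most $2(12h)^K$. It falls above it with probability at most $\exp\{-(1-7\delta)^2\Gamma+o(L^2)\}$. Taking $\delta$ small enough that $(1-7\delta)^2>1-\varepsilon/3$ completes the proof. \qed

\section{Proof of Proposition \ref{prop:test}}\label{app:test}

There are at most $12k^3$ indices $\iota$ with a given $k$, so $\mathcal E_0\le\pi^2/10<1$. Also $\omega_k|\Phi_\iota|\le1/2$. Under a latent process model the counts are independent given $\Lambda$, and by \eqref{eq:score} each factor in \eqref{eq:test} has conditional mean at most one. Given $\Lambda$, $\mathcal E_N$ is therefore a non-negative supermartingale, and the maximal inequality gives (i).

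For (ii), condition on $\boldsymbol X$ as in \ref{app:lower}. We show that one term of \eqref{eq:test} becomes large.

\subsection{Choice of the Score}

Put $V=(\phi+\kappa^2)k$, so that $\phi k\le V\le2\phi k$. Fix $\delta>0$ with $(1+\delta)^2<1+\varepsilon/2$, and take
\begin{align*}
&k=\lceil e^{(1+\delta)L}\rceil,&&l=\lfloor\phi k\rfloor&&\text{in (A)},\\
&k=\lceil e^{6L/5}\rceil,&&l=\lfloor\phi k-L\sqrt{\delta_LV}\rfloor&&\text{in (B)}.
\end{align*}
Let $c=\lfloor\phi k\rfloor/k$ and $D=\phi k-l$. In both regimes $\eta\phi k$ grows exponentially in $L$, $m=o(k)$, and $0\le D\le L\sqrt V$.

Let $f$ be the log-normal innovation density at the site, and let $\mathsf n_v$ be the $N(0,v)$ density. Define a probability law $\nu$ for $(u,w)$ by the density
\[
I^{-1}f(w)\,\mathsf n_k(u)\,\mathsf n_{\phi k}(w+\kappa u+D),\qquad I=\int f(w)\,\mathsf n_V(w+D)\,dw.
\]
We claim that there is $w_0\in[0,L\sqrt V]$, the same for all sites, such that
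\begin{equation}
E_\nu(w-w_0)^2=o(\eta\phi k),\qquad\min_{0\le b\le k/2}f(k-b)\,I\ge\pi_*:=e^{-(1+\varepsilon/2)\Gamma}.\label{eq:claim}
\end{equation}

In (A), $m=e^{o(L)}=o(\sqrt V)$ and $D<1$, so $I\sim(2\pi V)^{-1/2}$. Hence $E_\nu w^2\le2EW_1^2=e^{o(L)}$, and we take $w_0=0$. Also $f(k-b)=\exp\{-(1+\delta)^2\Gamma+o(L^2)\}$. This gives \eqref{eq:claim}.

In (B), put $h=D/\sqrt V\sim L\sqrt{\delta_L}$, so that $h^2=o(L^2)$. Restricting $I$ to $w\le\sqrt V$ gives
\[
f(k-b)\,I\ge\exp\left\{-\frac{(L/5)^2+(2L/5)^2}{2\sigma^2}+o(L^2)\right\}=e^{-(1+o(1))\Gamma}.
\]
Next let $v=w/\sqrt V$ and $\mu=\log(m/\sqrt V)=2L/5+O(\delta_LL)$. Under $\nu$ the density of $v$ is proportional to $v^{-1}\exp\{-(\log v-\mu)^2/(2\sigma^2)-(v+h)^2/2\}$. The function
\[
R(v)=(\log v-\mu)/\sigma^2+v^2+hv
\]
has $R'\ge h$ and a unique zero $v_\mu\le1+\mu/(\sigma^2h)$. Integration by parts gives $E_\nu[(v-v_\mu)R(v)]=E_\nu v$. Therefore
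\[
hE_\nu(v-v_\mu)^2\le v_\mu+1+E_\nu(v-v_\mu)^2,
\]
and $E_\nu(v-v_\mu)^2=O(L/h^2)=o(1)$. Moreover $|v_\mu-v_{2L/5}|\le|\mu-2L/5|/(\sigma^2h)=o(1)$. As $\eta$ is fixed, $w_0=v_{2L/5}\sqrt V$ satisfies \eqref{eq:claim}.

It remains to choose $d$. Let
\[
A=(1+\eta)w-\eta(1-\kappa)u+\eta D.
\]
Under $\nu$, given $w$, the variable $u$ is Gaussian with mean $-\kappa k(w+D)/V$ and variance at most $k$. So $E_\nu[A\mid w]$ is an affine function of $w$, with slope in $[1,3]$, that does not depend on the site. Let $d$ be an integer nearest to its value at $w_0$. Then $|d|=O(L\sqrt V)\le k$, and since $\eta\le\phi$,
\begin{equation}
E_\nu(A-d)^2\le\eta^2k+E_\nu(3|w-w_0|+1)^2\le(1+o(1))\eta\phi k.\label{eq:var}
\end{equation}

\subsection{Mean of the Score}

Consider one triple, with intensities $\lambda^0,\lambda^1,\lambda^2$, and write $\Phi=\Phi_\iota(Y^1,Y^2)$. Call the triple \emph{active} if $Y^0\le k/4$ and $\lambda^0\le k/2$. Condition on the history up to $Y^0$, and suppose that the triple is active. Then $b=\kappa\lambda^0+\eta Y^0\le k/2$, and $x=\lambda^1$ has density $f(x-b)$. Let $w$ be the next innovation, and put
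\[
u=x-k,\qquad z=w+\kappa x+\eta k,\qquad\pi_b=f(k-b)\,I.
\]
Note that $z-l=w+\kappa u+D$. When $Y^1=k+i$ we have $\lambda^2=z+i\eta$. The definition of the score therefore gives
\begin{align*}
E[\Phi\mid x,w]=p_k(x)\big\{&p_l(z)(z-d)^2-2cx\,p_l(z+\eta)(z+\eta-d)\\
&+c^2x^2p_l(z+2\eta)\big\}.
\end{align*}
Let $r=p_l(z+\eta)/p_l(z)$. As $p_l$ is log-concave, $p_l(z+2\eta)\le r^2p_l(z)$, and so
\begin{equation}
E[\Phi\mid x,w]\le p_k(x)p_l(z)\{(z-d-cxr)^2-2\eta cxr\}.\label{eq:neg}
\end{equation}

Consider the box $|u|\le L^2\sqrt k$, $0<w\le2L^2\sqrt{\phi k}$. By \eqref{eq:claim} and the conditional law of $u$, its $\nu$-probability tends to one. Outside it, either $|x-k|>L^2\sqrt k$ or $z-l>L^2\sqrt{\phi k}$, because $\kappa\le\sqrt\phi$. The Chernoff bound $p_y(x)\le\exp\{-(x-y)^2/(2\max(x,y))\}$ then gives each of the six cells conditional probability at most $e^{-L^3}$. The outside of the box thus contributes $o(\pi_b)$ to $E|\Phi|$ and to $\Pr(\Phi\ne0)$.

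Inside the box, $z-l$ and $z-\phi x$ are $O(L^2\sqrt{\phi k})$. Stirling's formula and the form of $f$ give, uniformly for $i+j\le2$,
\begin{equation}
f(x-b)\,p_{k+i}(x)\,p_{l+j}(z+i\eta)=(1+o(1))f(k-b)\,\mathsf n_k(u)\,\mathsf n_{\phi k}(z-l).\label{eq:local}
\end{equation}
Hence $\Pr(\Phi\ne0)\le7\pi_b$. Also
\[
r=e^{-\eta}(1+\eta/z)^l=1-\eta(z-l)/z+O(L^4/(\phi k)).
\]
Since $cx=\phi x+O(1)$, we obtain $cxr=\phi x-\eta(z-l)+O(L^4)$. It follows that $cxr\sim\phi k$ and $z-cxr=A+O(L^4)$. Integrating the two terms of \eqref{eq:neg} separately, and using \eqref{eq:var} and \eqref{eq:local}, gives
\[
E\Phi\le\pi_b\{(1+o(1))\eta\phi k-(2-o(1))\eta\phi k\}\le-\pi_b\,\eta\phi k/2.
\]
Now use $(1-y)^{-1}\le1+y+2y^2$ for $|y|\le1/2$. Since $\eta\phi k\to\infty$ and $\omega_kk^4\to0$, every active triple satisfies, conditionally on its history,
\begin{equation}
E(1-\omega_k\Phi)^{-1}\le1-\omega_k\pi_b\,\eta\phi k/2+14\,\omega_k^2(8k^2)^2\pi_b\le e^{-\omega_k\pi_*}.\label{eq:drift}
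\end{equation}

\subsection{Power}

Let $N=\lceil e^{(1+3\varepsilon/4)\Gamma}\rceil$, which is at most $n\lfloor T/3\rfloor$ for large $L$. The probability that one of the first $N$ triples has $Y^0\le k/4$ but $\lambda^0>k/2$ is at most $Ne^{-k/16}\to0$. Outside this event, the product in \eqref{eq:test} for our $\iota$ equals the product $\Pi$ of $1-\omega_k\Phi$ over the active triples.

Let $N'$ be the number of active triples among the first $N$. Since $EY_t=E\lambda_t\le EW_1/(1-\phi)=o(k)$, Markov's inequality gives $N'\ge N/2$ with probability tending to one. Successive conditioning in \eqref{eq:drift} gives $E[\Pi^{-1}e^{\omega_k\pi_*N'}]\le1$. So, with probability tending to one,
\[
\log\mathcal E_N\ge\log\omega_k+\omega_k\pi_*N/2-L.
\]
The right side tends to infinity, because $\pi_*N\ge e^{\varepsilon\Gamma/4}$ and $\log\omega_k=O(L)$. This proves (ii).

For (iii), condition on $\boldsymbol X$, take $\varepsilon=1$, and define $L$ and $\Gamma=L^2/(2\sigma^2)$ by $\log T=2\Gamma$. The argument for (A) used only that $\log m=o(L)$, that $\phi$ is bounded away from one, and that $\eta\phi k$ grows exponentially in $L$. All three hold for a fixed model as $T\to\infty$, so the power tends to one. By (i), the model is then not a latent process model. \qed

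\end{document}
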